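# Robust Multiperiod Pricing with Unknown Linear Demand: Reference Prices and the Cost of Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust pricing models dispense with probability distributions, but they take the nominal demand as known. We determine what it costs to learn it. The setting is Thiele's model of several products sharing capacitated resources. We assume a stationary linear nominal demand, strictly concave revenue, linearly independent resources and interior optimal prices. The deviations from the nominal demand lie in a box and may depend on the posted prices, and their cumulative use of each resource stays within a fixed budget at every date. Bounded zero-mean noise is allowed. Regret is measured against the robust optimal revenue under the true nominal demand.

For every open class of such models, the minimax regret over $T$ periods is governed by one integer $D$. For a generic box, $D$ counts the products priced away from their reference price and the resources of zero marginal value. The count is maximized over the models in which some product departs from its reference price, and $D=0$ if there is no such model. If $D\ge1$, the minimax regret is $T^{(D+2)/(D+4)}$ up to a logarithmic factor. If $D=0$, it is $O(\sqrt T\log T)$. Without noise and with a zero budget, it is of exact order $T^{1-2/D}$ for $D\ge3$ and at most logarithmic otherwise. An arbitrarily small box can therefore make a linear model as costly to learn as a nonparametric one, even though the benchmark already pays for the box.

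## 1 Introduction

Thiele [17] proposed a model of multiperiod pricing in which the demand deviates from its nominal value within a box. The budgets of Bertsimas and Sim [3] limit how many parameters deviate. Her budget instead limits the net amount of each resource that the deviations consume. The robust problem then penalizes the distance between each price and a *reference price*, which is additive over the resources that the product uses.

This approach needs no distribution, but it needs the nominal demand function, including every cross-price effect. In practice that function must be inferred from sales that contain the deviations. Deviations that persist and depend on the prices make it impossible to identify. We ask whether the seller can still earn the robust optimal revenue, and at what cost.

Earlier work does not settle this question. With a correctly specified parametric model, the regret of learning is of order $\sqrt T$ up to logarithms; see Keskin and Zeevi [10] and, with capacities, Chen, Jasin and Duenyas [6]. Besbes and Zeevi [4] show that a misspecified linear model can suffice for one product when the true demand is fixed and regular. Chen and Wang [7] allow a limited number of outlier customers, whereas here every period may be perturbed. Bounds for misspecified linear bandits use a stronger benchmark and contain a term linear in $T$ [14].

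The closest framework is that of Kosoy [12] and Appel and Kosoy [1], from whom we take the notion of regret against a max-min value. They obtain $\widetilde O(\sqrt T)$ bounds when nature is constrained by linear equalities. For general constraints, the upper and lower bounds of [1] do not match, and neither work has capacities.

We make the following contributions. All of them concern the stationary linear model of Section 2 under Assumption 2.1. Unless stated otherwise, the budget holds at every date.

1. We attach to each nominal model an integer $D(\theta)$ that is read off its robust solution. It is zero when all products are sold at their reference prices. Otherwise, for a generic box, it is the number of products priced away from their reference price plus the number of resources of zero marginal value.

2. We prove that every policy has regret $\Omega(T^{(D+2)/(D+4)})$ on every neighborhood of every model with $D(\theta)=D\ge1$, whatever the budget (Theorem 3.2).

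3. We construct a policy that attains this rate up to a logarithmic factor on every class with $D(\theta)\le D$, for budgets up to $T^{1/(D+4)}$ (Theorem 4.4). This determines the regret exponent of every open class in which some robust price differs from its reference price.

4. Without noise and with a zero budget, we show that the regret on open classes is of exact order $T^{1-2/D}$ for $D\ge3$, and at most logarithmic for $D\le2$ (Theorem 5.1). We also show that neither openness of the class nor a budget at every date can be dropped from the main result.

The exponent $(D+2)/(D+4)$ is that of nonparametric bandits with twice differentiable rewards in dimension $D$ [15]. Hiding a bump in a flat revenue function is a standard device for lower bounds [11]. The new step is to produce the flat function and all its bumps from *linear* nominal models, in such a way that each bump raises the *worst-case* optimal revenue.

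Section 2 presents the model and defines $D$. Section 3 proves the lower bound, and Section 4 analyzes the policy. Section 5 treats three variations of the model, and Section 6 concludes.

## 2 Robust Pricing With Unknown Nominal Demand

### 2.1 The Nominal Model

There are $n$ products, $m$ resources and $T$ periods, indexed by $t=0,\dots,T-1$. The resource-product matrix $F\in\mathbb R^{m\times n}$ is nonnegative and has rank $m$. The initial stock is $cT$ with $c>0$, and it is not replenished. Prices belong to a compact box $P\subset\mathbb R^n_+$ with nonempty interior. The nominal demand is
$$d_\theta(p)=a-Bp,\qquad \theta=(a,B).$$
The seller knows only that $\theta$ belongs to a given class $\Theta\subset\mathbb R^n\times\mathbb R^{n\times n}$. The matrix $B$ need not be symmetric.

We drop $\theta$ from the notation when it is fixed. A prime denotes transposition, $e$ is a vector of ones, $|\cdot|$ is taken componentwise, and $\|\cdot\|$ is the Euclidean norm. We set $\overline R=\max_{p\in P}e'p$.

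### 2.2 Description of the Uncertainty

In period $t$ the seller posts $p_t\in P$, using past observations and possibly randomizing. Nature sees the history and $p_t$ and selects a deviation $\delta_t$, subject to
$$|\delta_t|\le\widehat\delta,\qquad \Big|F\sum_{s=0}^{t}\delta_s\Big|\le\Delta e,\qquad\forall t.\tag{1}$$
Here $\widehat\delta>0$ and $\Delta\ge0$ are known. This is the additive uncertainty set of [17, Section 4.2], with the budget imposed at every date. Section 5.3 explains why a budget at the last date alone does not suffice.

The seller then observes the demand
$$y_t=d(p_t)+\delta_t+\xi_t\in[0,1]^n.\tag{2}$$
The noise $\xi_t$ has conditional mean zero. Its distribution is otherwise chosen by nature, and $\xi_t=0$ is allowed.

The sale ends at the first date $\tau$ at which the remaining stock of some resource $i$ is below $(Fe)_i$, the most that one period can consume. If this does not happen before $T$, then $\tau=T$. The capacities are thus respected on every path, and the revenue is $\sum_{t<\tau}p_t'y_t$.

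### 2.3 The Robust Benchmark

The penalty of [17] is
$$h(p)=\min_{x\in\mathbb R^m}\widehat\delta'|p-F'x|=\max_{\delta\in K}(-p'\delta),\qquad K=\{\delta:\ |\delta|\le\widehat\delta,\ F\delta=0\}.\tag{3}$$
The second equality is linear programming duality. For a minimizer $x$, the vector $F'x$ lists the reference prices. We call a price vector *additive* if it is of the form $F'x$. We write $\Phi(p)$ for the face of $K$ on which the maximum in (3) is attained.

The robust problem for one period is
$$V(\theta)=\max\{\rho(p):\ p\in\mathbb R^n,\ Fd(p)\le c\},\qquad \rho(p)=p'd(p)-h(p).\tag{4}$$

**Assumption 2.1** *There are $\mu,\gamma>0$ such that every $\theta\in\Theta$ satisfies:*

*(i) $z'Bz\ge\mu\|z\|^2$ for all $z$;*

*(ii) $\gamma e+\widehat\delta\le d(p)\le(1-\gamma)e-\widehat\delta$ for all $p\in P$;*

*(iii) the ball of radius $\gamma$ around the optimal solution $p^*$ of (4) lies in $P$.*

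By (i), Problem (4) is feasible and has a unique solution. By (ii), $\Theta$ is bounded. By (iii) and concavity, $TV(\theta)$ is the value of formulation (111) of [17] for stationary data and a zero budget.

Unless stated otherwise, $C$ and $O(\cdot)$ denote constants that depend only on $F,P,c,\widehat\delta,\mu,\gamma$. The value of $C$ may change from line to line.

**Lemma 2.2 (Optimality conditions)** *There are $\lambda\ge0$ and $\delta^*\in\Phi(p^*)$ with*
$$\lambda'(Fd(p^*)-c)=0,\qquad d(p^*)+\delta^*=B'(p^*-F'\lambda).\tag{5}$$
*The vector $\lambda$ of marginal values is unique, and $V\ge\lambda'c$. With $Q(p)=(p-p^*)'B(p-p^*)$,*
$$p'(d(p)+\delta^*)-\lambda'(Fd(p)-c)=V-Q(p),\qquad\forall p\in\mathbb R^n.\tag{6}$$

**Proof:** Equations (5) are the Karush-Kuhn-Tucker conditions of (4). Multiplying the second one by $F$ eliminates $\delta^*$. This determines $\lambda$, because $FB'F'$ is invertible.

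The left side of (6) is a quadratic function with quadratic part $-p'Bp$. By (5), it has value $V$ and gradient zero at $p^*$, which proves (6). Finally,
$$V-\lambda'c=(p^*-F'\lambda)'(d(p^*)+\delta^*)=(p^*-F'\lambda)'B'(p^*-F'\lambda)\ge0.\qquad\square$$

**Lemma 2.3 (Revenue bounds)**

*(a) For every $p\in P$ and every interval $I$ of periods, $\sum_{t\in I}p'\delta_t\ge-|I|\,h(p)-C\Delta$.*

*(b) Let $V$ and $\lambda$ be as in Lemma 2.2. Suppose that the mean demand is a function $\overline y(p)$ of the current prices, and that*
$$p'\overline y(p)-\lambda'(F\overline y(p)-c)\le V+\chi(p)\quad\text{on }P$$
*for some function $\chi\ge0$. Then every policy has expected revenue at most $TV+\mathbb E\sum_{t<\tau}\chi(p_t)$.*

**Proof:** (a) Let $x$ attain the minimum in (3). It is bounded, because $\widehat\delta'|p-F'x|\le\widehat\delta'p$ and $F$ has rank $m$. Write $p'\delta_t=(p-F'x)'\delta_t+x'F\delta_t$ and apply (1).

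(b) Adding the nonnegative quantity $\lambda'(cT-F\sum_{t<\tau}y_t)$ to the revenue gives
$$\sum_{t<\tau}\big[p_t'y_t-\lambda'(Fy_t-c)\big]+(T-\tau)\lambda'c.$$
The event $\{t<\tau\}$ is determined before period $t$. Take expectations and use $\lambda'c\le V$. $\square$

**Theorem 2.4 (Value for an informed seller)** *If $\theta$ is known, the largest expected revenue that an adaptive policy can guarantee lies between $TV-O(\Delta+\sqrt T)$ and $TV$.*

**Proof:** For the upper bound, let nature play $\delta_t=\delta^*$, and apply (6) and Lemma 2.3(b).

For the lower bound, post $p^*$ throughout. By Lemma 2.3(a), this earns at least $V\,\mathbb E\tau-C\Delta$ in expectation. If $\tau<T$, some resource $i$ satisfies
$$c_iT-(Fe)_i<\Big(F\sum_{t<\tau}y_t\Big)_i\le c_i\tau+\Delta+\Big(F\sum_{t<\tau}\xi_t\Big)_i.$$
Since $\mathbb E\|\sum_{t<\tau}\xi_t\|^2\le nT$, we obtain $\mathbb E(T-\tau)=O(\Delta+\sqrt T)$. $\square$

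We therefore measure the cost of not knowing $\theta$ by the *minimax regret*
$$\mathcal R_T(\Theta)=\inf_{\text{policies}}\ \sup_{\theta\in\Theta}\ \sup_{\text{nature}}\Big(TV(\theta)-\mathbb E\sum_{t<\tau}p_t'y_t\Big).$$

### 2.4 Theoretical Insights

#### 2.4.1 Departures from the reference price

Since $\widehat\delta>0$, the polytope $K$ spans $\ker F$ and has dimension $n-m$. Define
$$\kappa(p)=\dim K-\dim\Phi(p).$$

**Lemma 2.5 (Meaning of $\kappa$)**

*(a) The conditions $\kappa(p)=0$, $h(p)=0$ and "$p$ is additive" are equivalent.*

*(b) Suppose that $\widehat\delta$ avoids a certain finite union of hyperplanes, which depends only on $F$. Then for every $p$ the reference prices are unique, and $\kappa(p)$ is the number of products whose price differs from their reference price.*

**Proof:** (a) Each condition says that $p$ is orthogonal to $\ker F$.

(b) A linear program with an optimal solution has a strictly complementary primal-dual pair [8]. For (3), this gives optimal $x$ and $\delta$ such that $|\delta_j|=\widehat\delta_j$ exactly on the set $J=\{j:p_j\ne(F'x)_j\}$.

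The face $\Phi(p)$ consists of the points of $K$ that agree with $\delta$ on $J$. Its dimension is therefore $n-|J|-\operatorname{rank}F_{J^c}$, where $F_{J^c}$ contains the columns outside $J$.

For each set $J$ with $\operatorname{rank}F_{J^c}<m$, fix $z\ne0$ with $z'F_{J^c}=0$. If this $J$ occurs, then $z'F\delta=0$ reads $\sum_{j\in J}\pm\widehat\delta_j(F'z)_j=0$. This relation is nontrivial, since $F'z\ne0$, and there are finitely many such relations.

When none of them holds, $\operatorname{rank}F_{J^c}=m$, so $\kappa(p)=|J|$. Moreover, every minimizer $x$ satisfies $(F'x)_j=p_j$ for $j\notin J$, and is thus unique. $\square$

The *dimension* of a model is
$$D(\theta)=\begin{cases}0,&\text{if }\kappa(p^*)=0,\\ \kappa(p^*)+\#\{i:\lambda_i=0\},&\text{otherwise,}\end{cases}\tag{7}$$
and $D(\Theta)=\max_{\theta\in\Theta}D(\theta)\le n$. The results below use this definition and do not require $\widehat\delta$ to be generic.

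#### 2.4.2 Plans and cells

Put $g=Fa$, $G=FB$ and $M=GF'$. The nominal consumption at prices $p$ is $g-Gp$, and $x'Mx\ge\mu\|F'x\|^2$.

A *plan* is a pair $(w,u)\in\ker F\times\mathbb R^m$. It specifies the nonadditive part $w$ of the prices and the nominal consumption $u$. The corresponding prices are
$$p(w,u)=w+F'M^{-1}(g-Gw-u).\tag{8}$$
This map is an affine bijection onto $\mathbb R^n$, with a Lipschitz constant that is uniform over $\Theta$. It depends on $\theta$ only through $g$ and $G$.

For a nonempty face $\Phi\ne K$, let $\mathcal N(\Phi)=\{p:\Phi\subseteq\Phi(p)\}$ be its normal cone. This polyhedral cone has dimension $n-\dim\Phi$, and it is invariant under the addition of additive vectors. For a set $A$ of resources, define the *cell*
$$X(\Phi,A)=\big(\mathcal N(\Phi)\cap\ker F\big)\times\{u\le c:\ u_i=c_i\ \forall i\in A\}.$$
It is a convex set of plans of dimension $\dim K-\dim\Phi+m-|A|$. There are finitely many cells, and they do not depend on $\theta$.

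**Lemma 2.6 (The cell of a model)** *If $D(\theta)\ge1$, the cell $X(\theta)=X(\Phi(p^*),\{i:\lambda_i>0\})$ has dimension $D(\theta)$ and contains the plan of $p^*$. The prices $p$ of any plan in this cell are feasible for (4) and satisfy*
$$\rho(p)=V-Q(p).\tag{9}$$

**Proof:** The first assertions follow from (5) and (7). For a plan in the cell, we have $Fd(p)\le c$ and $\lambda'(Fd(p)-c)=0$. Also $p\in\mathcal N(\Phi(p^*))$, so $h(p)=-p'\delta^*$. Substituting in (6) gives (9). $\square$

A price error that leaves this cell can be costly to first order, through the penalty or through unsold stock. Inside the cell its cost is of second order. Both of our bounds rest on this fact.

## 3 The Lower Bound

In this section, $\theta$ is an interior point of $\Theta$ with $D=D(\theta)\ge1$. The symbols $d,p^*,\delta^*,\lambda,V,Q$ refer to this model. Constants may also depend on $\theta$ and $\Theta$.

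### 3.1 Preliminary Results

Let $v=-\delta^*$ and $h_0=v'p^*=h(p^*)$. By Lemma 2.5(a), $h_0>0$. Shifting the demand in the direction $v$ raises the revenue near $p^*$. It leaves the consumption unchanged, because $Fv=0$.

**Lemma 3.1 (Models that are hard to tell apart)** *There are $\alpha>0$ and a function $\overline y_0$, with $\overline y_0(p)-d(p)\in K$ on $P$, that have the following property. For every small enough $\varepsilon>0$, there is a finite set $S$ with $|S|\ge\alpha\varepsilon^{-D/2}$. Each $s\in S$ comes with a model $\theta_s\in\Theta$, a function $\overline y_s$ and a ball $O_s$. The balls are pairwise disjoint, and for all $p\in P$:*

*(a) $\overline y_s(p)-d_{\theta_s}(p)\in K$;*

*(b) $\|\overline y_s(p)-\overline y_0(p)\|\le\varepsilon\|v\|\,\mathbf 1\{p\in O_s\}$;*

*(c) $V(\theta_s)\ge V+\frac12\varepsilon h_0$;*

*(d) $p'\overline y_s(p)-\lambda'(F\overline y_s(p)-c)\le V+\frac32\varepsilon h_0\,\mathbf 1\{p\in O_s\}$.*

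**Proof:** *A flat revenue function.* On the half-space $v'p>0$, define
$$f(p)=\frac{Q(p)}{v'p}.$$
This function is the squared norm of an affine map divided by a positive linear function, so it is convex. Its value and gradient vanish at $p^*$. Its Hessian there is $(B+B')/h_0$, which is positive definite.

Let $\ell_z$ be the affine function tangent to $f$ at $z$. Its coefficients tend to zero as $z\to p^*$. We can thus fix $\beta>0$ and a small $r>0$ such that, for all $z$ in the closed ball $O$ of radius $2r$ around $p^*$:

- $\frac12h_0\le v'z\le\frac32h_0$ and $\nabla^2f(z)\succeq2\beta\,\mathrm{Id}$;
- $|\ell_z|\le\frac12$ on $P$;
- the linear demand $d+(\ell_z+\varepsilon)v$ belongs to $\Theta$ for all $\varepsilon$ below a positive threshold independent of $z$.

Let $\psi=\max_{z\in O}\ell_z$. This function is convex on $\mathbb R^n$ and equals $f$ on $O$. It is nonnegative, since $\ell_{p^*}=0$. Moreover,
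$$\psi(p)\,v'p\le Q(p),\qquad\forall p.\tag{10}$$
Indeed, if $v'p>0$, then $\psi(p)\le f(p)$ by convexity. Otherwise the left side is nonpositive. Define
$$\overline y_0(p)=d(p)+\delta^*+\psi(p)v.$$
Then $\overline y_0-d=(1-\psi)\delta^*$ belongs to $K$ on $P$.

*The models.* By Lemma 2.6, the prices of the cell $X(\theta)$ form a convex set of dimension $D$ that contains $p^*$. Its part within distance $r$ of $p^*$ therefore contains a $D$-dimensional ball.

Let $\sigma=\sqrt{\varepsilon/\beta}$, with $\varepsilon$ small enough that $\sigma\le r$. In that $D$-dimensional ball, choose a set $S$ of at least $\alpha\varepsilon^{-D/2}$ points at mutual distances greater than $2\sigma$. For $s\in S$, let $O_s$ be the ball of radius $\sigma$ around $s$ in $\mathbb R^n$, so that $O_s\subseteq O$. Define
$$d_{\theta_s}(p)=d(p)+(\ell_s(p)+\varepsilon)v,\qquad \overline y_s(p)=d(p)+\delta^*+\max\{\psi(p),\ell_s(p)+\varepsilon\}\,v.$$

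*Verification.* (a) We have $\overline y_s-d_{\theta_s}=\big(1-(\psi-\ell_s-\varepsilon)^+\big)\delta^*$. On $P$ the coefficient lies in $[0,1]$, and the convex set $K$ contains $0$ and $\delta^*$.

(b) We have
$$\overline y_s-\overline y_0=\big(\varepsilon-(\psi-\ell_s)\big)^+v.\tag{11}$$
The function $\psi-\ell_s$ is convex, nonnegative and zero at $s$. On the boundary of $O_s$ it equals $f-\ell_s\ge\beta\sigma^2=\varepsilon$. By convexity along the rays from $s$, it is at least $\varepsilon$ outside $O_s$. Hence the coefficient in (11) lies in $[0,\varepsilon]$ and vanishes outside $O_s$.

(c) Since $Fd_{\theta_s}=Fd$, the prices $s$ are feasible for $\theta_s$. By (9),
$$V(\theta_s)\ge\rho(s)+(f(s)+\varepsilon)\,v's=V+\varepsilon v's\ge V+\tfrac12\varepsilon h_0.$$

(d) By (6) and (10), the left side with $\overline y_0$ in place of $\overline y_s$ equals $V-Q(p)+\psi(p)v'p\le V$. By (11), passing to $\overline y_s$ adds at most $\frac32\varepsilon h_0$ on $O_s$ and nothing elsewhere. $\square$

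### 3.2 The Regret of an Arbitrary Policy

**Theorem 3.2 (Lower bound)** *Let $\Theta$ satisfy Assumption 2.1 and have an interior point $\theta$ with $D(\theta)=D\ge1$. There is $\alpha_0>0$ such that, for all large $T$ and all $\Delta\ge0$:*

*(a) $\mathcal R_T(\Theta)\ge\alpha_0T^{(D+2)/(D+4)}$;*

*(b) if nature is restricted to $\xi_t=0$, the minimax regret is still at least $\alpha_0T^{1-2/D}$.*

**Proof:** Let $\mathbb P_s$ be the law of the history when the mean demand is $\overline y_s(p_t)$, and define $\mathbb P_0$ likewise. By Lemma 3.1(a), $\mathbb P_s$ arises under $\theta_s$ with $\delta_t\in K$, so (1) holds for every $\Delta$.

Let $N_s$ be the number of periods $t<\tau$ with $p_t\in O_s$. By Lemma 2.3(b) and Lemma 3.1(c) and (d), the regret under $\mathbb P_s$ is at least
$$\tfrac12\varepsilon h_0\,(T-3\,\mathbb E_sN_s).$$
If some $s$ has $\mathbb E_sN_s\le T/6$, the regret is thus at least $\varepsilon h_0T/4$. Because the balls are disjoint, we can choose $s$ with $\mathbb E_0N_s\le T/|S|$.

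(a) Let the coordinates of $y_t$ be conditionally independent Bernoulli variables. Their means lie in $[\gamma,1-\gamma]$ by Assumption 2.1(ii).

The relative entropy between Bernoulli laws of means $q$ and $\tilde q$ is at most $(q-\tilde q)^2/(\tilde q(1-\tilde q))$. The chain rule for relative entropy and Lemma 3.1(b) then give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le C\varepsilon^2\,\mathbb E_0N_s\le C\varepsilon^{2+D/2}T.$$
By Pinsker's inequality (see [13] for both tools),
$$\mathbb E_sN_s\le\frac T{|S|}+T\sqrt{\tfrac12\mathrm{KL}(\mathbb P_0\|\mathbb P_s)}.$$
Take $\varepsilon$ to be a small enough constant multiple of $T^{-2/(D+4)}$. The right side is then at most $T/6$ for large $T$.

(b) Let $y_t$ equal its mean. The histories under $\mathbb P_0$ and $\mathbb P_s$ agree until the first visit to $O_s$. Hence
$$\mathbb P_s(N_s\ge1)=\mathbb P_0(N_s\ge1)\le T/|S|.$$
Take $\varepsilon$ to be a small enough constant multiple of $T^{-2/D}$. Then $|S|\ge6T$, so $\mathbb E_sN_s\le T/6$. $\square$

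**Remark:** Nature does not use the history in this proof. The mean demand is a fixed Lipschitz function of the current prices, and it stays within the box around a linear model. The bound is thus caused by ordinary misspecification of the demand function.

## 4 A Policy That Attains the Lower Bound

The budget lets the seller estimate the consumption function $g-Gp$, even when $(a,B)$ cannot be identified. By (8), this is enough to implement any plan. The policy compares plans through the revenue that they actually earn.

### 4.1 Description of the Policy

Fix an integer $D$ with $D(\Theta)\le D\le n$, and assume $T\ge3$ and $\Delta\le T^{1/(D+4)}$. Set
$$\eta=\Big(\frac{\log^2T}{T}\Big)^{1/(D+4)},\qquad W=\lceil\eta^{-2}\log T\rceil.$$
These choices give
$$\Delta\le W\eta,\qquad\log T\le W\eta^2.\tag{12}$$

**Step 1 (Estimation).** Post each of $n+1$ fixed, affinely independent price vectors of $P$ for $W$ periods. Let $\hat g-\hat Gp$ be the affine function that interpolates the average consumptions observed. Put $\hat M=\hat GF'$, and define $\hat p(w,u)$ by (8) with these estimates.

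**Step 2 (List of plans).** For every cell of dimension at most $D$, take its bounded part $\{\|w\|\le\overline R,\ u\ge0\}$. Choose in this part an $\eta$-net with $O(\eta^{-D})$ points. To these plans add the additive plan $(0,\hat u)$, where $\hat u$ maximizes
$$\hat\varphi(u)=u'\hat M^{-1}(\hat g-u)\quad\text{over }u\le c.$$
Keep only the plans for which the ball of radius $\gamma/2$ around $\hat p(w,u)$ lies in $P$.

**Step 3 (Stock correction).** Divide the remaining periods into windows of length $W$. Let $(w_t,u_t)$ be the plan in use in period $t$. Let $Z$ be the sum of $Fy_s-u_s$ over all periods of the earlier windows, with $Z=0$ in the first window. Post
$$p_t=\hat p\big(w_t,\ u_t-Z/W\big).$$

**Step 4 (Selection).** Each plan has an index, initially $\overline R$. Choose a plan with the largest index $U$. Use it until the first $L$ for which its revenue over these $L$ periods is below $LU-2H$. Then lower its index to $U-H/L$ and choose again. We call each such stretch a *run*. Runs need not be aligned with windows. Here $H=\max\{C_0W,\overline R\}$, with $C_0$ as in Lemma 4.2.

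If an instruction cannot be carried out, or yields prices outside $P$, the seller posts a fixed price vector from then on. The analysis shows that for large $T$ this has probability at most $1/T$.

Step 3 is in the spirit of Jasin's self-adjusting controls [9]. Step 4 is an optimistic index rule [13], modified because a plan's past revenue gives only an upper bound on what it guarantees.

### 4.2 Preliminary Results

Fix $\theta\in\Theta$ and a strategy of nature. For the analysis, let the policy continue after $\tau$ in fictitious periods with $\delta_t=\xi_t=0$. This preserves (1).

By the Azuma-Hoeffding inequality and a union bound, there is an event $\mathcal E$ of probability at least $1-1/T$ on which every interval $I$ satisfies
$$\Big\|\sum_{t\in I}\xi_t\Big\|+\Big|\sum_{t\in I}p_t'\xi_t\Big|\le C\sqrt{|I|\log T}.\tag{13}$$
Together with (1), this gives
$$\Big\|\sum_{t\in I}\big(Fy_t-Fd(p_t)\big)\Big\|\le C\big(\Delta+\sqrt{|I|\log T}\big).\tag{14}$$
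By (12), the right side is $O(W\eta)$ when $|I|\le W$. In particular,
$$\|\hat g-g\|+\|\hat G-G\|=O(\eta).\tag{15}$$

In the next two lemmas we work on $\mathcal E$ and take $T$ larger than a constant. The symmetric part of $\hat M$ is then uniformly positive definite, and $\hat p(w,u)=p(w,u)+O(\eta)$ on bounded sets of plans.

**Lemma 4.1 (A good plan)** *The list contains $O(\eta^{-D})$ plans. All of them have $u\le c$ and $p(w,u)\in P$, and one of them has $\rho(p(w,u))\ge V-C\eta^2$.*

**Proof:** The function $\hat\varphi$ is a uniformly strongly concave quadratic with bounded coefficients, so $\hat u$ is bounded. All the plans are therefore bounded, and the first two assertions follow from Step 2 and (15).

Let $(w^*,u^*)$ be the plan of $p^*$. By Assumption 2.1(iii), a plan within $O(\eta)$ of it passes the final test of Step 2. It remains to find such a plan with the required value.

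If $D(\theta)\ge1$, the net of $X(\theta)$ contains a plan within $\eta$ of $(w^*,u^*)$. Its value is $V-O(\eta^2)$ by (9).

If $D(\theta)=0$, then $w^*=0$. The vector $u^*$ maximizes
$$\varphi(u)=\rho(p(0,u))=u'M^{-1}(g-u)$$
over $u\le c$, and $\varphi(u^*)=V$. Using in turn the strong concavity of $\varphi$, the optimality of $\hat u$ for $\hat\varphi$, and (15),
$$\frac1C\|u^*-\hat u\|^2\le\varphi(u^*)-\varphi(\hat u)\le(\varphi-\hat\varphi)(u^*)-(\varphi-\hat\varphi)(\hat u)\le C\eta\|u^*-\hat u\|.$$
Hence $\|u^*-\hat u\|=O(\eta)$ and $\varphi(\hat u)\ge V-O(\eta^2)$. $\square$

**Lemma 4.2 (Implementing the plans)** *Whatever rule is used to switch between the plans of the list, the prices of Step 3 lie in $P$. Moreover, there is a constant $C_0$ such that, for every interval $I$ after Step 1:*

*(a) $\big\|\sum_{t\in I}(Fy_t-u_t)\big\|\le CW\eta$;*

*(b) if one plan $(w,u)$ is used throughout $I$, then*
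$$\sum_{t\in I}p_t'y_t\ge|I|\,\big[\rho(p(w,u))-C_0\eta^2\big]-C_0W.$$

**Proof:** (a) By construction, $\hat g-\hat Gp_t=u_t-Z/W$. Suppose that the prices of a window lie in $P$. By (14) and (15), the cumulative excess consumption after $k\le W$ periods of this window is
$$(1-k/W)\,Z+O(W\eta),$$
with a constant that does not depend on $Z$.

Taking $k=W$ shows that the next value of $Z/W$ is $O(\eta)$. The prices of the next window are then within $O(\eta)$ of $\hat p(w_t,u_t)$. For large $T$ this is less than $\gamma/2$, so they lie in $P$. By induction from $Z=0$, all prices lie in $P$ and the cumulative excess is $O(W\eta)$ at every date. This proves (a).

(b) Let $L=|I|$, $\bar p=p(w,u)$ and $R(p)=p'd(p)$. The vectors $p_t$ and $\bar p$ have the same nonadditive part, so
$$p_t=\bar p+F'\zeta_t,\qquad M\zeta_t=u-Fd(p_t).$$
Thus $\zeta_t=O(\eta)$, and $\zeta_t$ is constant on the intersection of $I$ with each window. By (a), (12) and (14),
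$$\Big\|\sum_{t\in I}\zeta_t\Big\|\le C\big(W\eta+\sqrt{L\log T}\big).\tag{16}$$
Now write
$$\sum_{t\in I}p_t'y_t=\sum_{t\in I}R(p_t)+\sum_{t\in I}\bar p'\delta_t+\sum_{t\in I}\zeta_t'F\delta_t+\sum_{t\in I}p_t'\xi_t.$$
We bound the four sums in turn.

- We have $R(p_t)\ge R(\bar p)+\nabla R(\bar p)'F'\zeta_t-C\eta^2$. By (16), the first sum is at least $LR(\bar p)-C(L\eta^2+W\eta+\sqrt{L\log T})$.
- By Lemma 2.3(a), the second is at least $-Lh(\bar p)-C\Delta$.
- The interval meets at most $L/W+2$ windows. By (1) and (12), each contributes $O(\eta\Delta)=O(W\eta^2)$ to the third sum.
- By (13), the fourth is at least $-C\sqrt{L\log T}$.

Finally, (12) gives $\sqrt{L\log T}\le L\eta^2+W$ and $\Delta\le W$. $\square$

The last lemma is deterministic.

**Lemma 4.3 (Selection)** *Suppose that there are $N$ plans with values $\nu_i\le\overline R$, that revenues are nonnegative, and that any $L$ consecutive periods of plan $i$ earn at least $L\nu_i-H$. Let $\nu^*=\max_i\nu_i$. Over $T'\le T$ periods, Step 4 earns at least*
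$$T'\nu^*-3HN\,(\log_{3/2}T+2).$$

**Proof:** We may assume $\nu^*>0$. When a run of plan $i$ is completed, we have $L\nu_i-H<LU-2H$, that is, $\nu_i<U-H/L$. The index of each plan thus stays at or above its value. Consequently every run starts with $U\ge\nu^*$.

A run of length $L$ was not stopped after $L-1$ periods. Since $U\le\overline R\le H$, it earns at least $(L-1)U-2H\ge LU-3H$. Its shortfall relative to $L\nu^*$ is therefore at most
$$3H-L(U-\nu^*).$$
Call the run *costly* if this quantity is positive. A costly run has shortfall at most $3H$, and the other runs have none.

Consider the gap $U-\nu^*$ of one plan. It starts below $H$, and a completed run lowers it by $H/L$. For a costly run, $H/L>(U-\nu^*)/3$. At the start of the plan's $k$-th costly run, the gap is thus at most $(2/3)^{k-1}H$.

Once the gap is below $H/T$, one more completed run makes it negative, and the plan is never chosen again. Each plan therefore has at most $\log_{3/2}T+2$ costly runs. $\square$

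### 4.3 The Minimax Regret

**Theorem 4.4 (Minimax regret)** *Let $\Theta$ satisfy Assumption 2.1.*

*(a) If $D(\Theta)\le D\le n$, $T\ge3$ and $\Delta\le T^{1/(D+4)}$, the policy of Section 4.1 has regret at most*
$$C\,T^{(D+2)/(D+4)}(\log T)^{4/(D+4)}.$$
*In particular, for $D=0$ the regret is $O(\sqrt T\log T)$.*

*(b) If $\Theta$ is open and $D=D(\Theta)\ge1$, there is $\alpha_0>0$ such that, for all large $T$ and all $\Delta\le T^{1/(D+4)}$,*
$$\alpha_0\,T^{\frac{D+2}{D+4}}\le\mathcal R_T(\Theta)\le C\,T^{\frac{D+2}{D+4}}(\log T)^{\frac4{D+4}}.$$

**Proof:** (a) The regret never exceeds $T\overline R$. We may thus take $T$ large, and the complement of $\mathcal E$ contributes at most $\overline R$.

On $\mathcal E$, apply Lemma 4.3 with the values $\rho(p(w,u))-C_0\eta^2$. Its hypotheses hold by Lemma 4.2(b), and $\nu^*\ge V-C\eta^2$ by Lemma 4.1. Step 1 lasts $O(W)$ periods. The revenue of all $T$ periods, including the fictitious ones, is therefore at least
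$$TV-C\big(W+T\eta^2+\eta^{-D}W\log T\big).$$

Every plan has $u\le c$. By Lemma 4.2(a), the consumption before any date $t$ is at most $ct+CWe$. Since $c>0$, this gives $T-\tau=O(W)$. Removing the fictitious periods thus costs $O(W)$.

Finally, $\eta^{-D}W\log T=O(\eta^{-D-2}\log^2T)=O(T\eta^2)$, and $T\eta^2$ is the stated rate.

(b) A model attaining $D(\Theta)$ is an interior point of $\Theta$. Combine (a) with Theorem 3.2(a). $\square$

**Remark:** The exponent depends on neither the number of unknown parameters nor the diameter of $\Theta$, except through $D$. For a generic box and resources that all have positive marginal value, $D(\theta)$ is exactly the number of products priced away from their reference price. A product that remains at its reference price adds nothing to the exponent.

### 4.4 Example

Let $n\ge2$ products share one ample resource, so that $F=e'$ and $c=n$. Take $P=[\frac13,\frac23]^n$, a fixed budget, and $\widehat\delta=\omega e$ with $0<\omega\le\frac14$. Let $\Theta$ be the open ball of small radius $r$ around the model $d(p)=e-p$.

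Assumption 2.1 holds. For part (iii), note that $h(e/2)=0$ and $h\ge0$. The nominal revenue at $p^*$ is thus at least that at $e/2$, which forces $\|p^*-e/2\|=O(r)$. The resource has marginal value zero.

*Large uncertainty.* Fix $\omega$ and let $r$ be small. At the best uniform price, the gradient of the nominal revenue lies in $\ker F$ and has size $O(r)$. Its negative therefore lies in $K$ and serves as $\delta^*$ in (5). Every robust solution is uniform, so $D(\Theta)=0$ and the regret is $O(\sqrt T\log T)$.

*Small uncertainty.* Fix $r$ and let $\omega$ be small. The class contains a model whose nominal optimal prices are pairwise distinct. By (5), its robust prices differ from these by $O(\omega)$, so they are also distinct. The worst deviation is then unique: it lowers the demands in decreasing order of price. Hence $\kappa(p^*)=n-1$ and $D(\Theta)=n$. Up to a logarithm, the regret is $T^{(n+2)/(n+4)}$, which is $T^{2/3}$ for two products and $T^{9/10}$ for sixteen.

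With no deviations at all, the regret is of order $\sqrt T$ up to logarithms [10]. The exponent thus jumps as soon as the box has positive width. It returns to at most $\frac12$ when the box is wide enough to pull every price to the reference price.

## 5 Variations of the Model

### 5.1 The Case Without Noise

We now remove probabilities from the demand altogether.

**Theorem 5.1 (Minimax regret without noise)** *Let $\Theta$ satisfy Assumption 2.1, let $D=D(\Theta)$, and suppose that $\xi_t=0$ and $\Delta=0$. The minimax regret is $O(1)$ if $D\le1$, $O(\log T)$ if $D=2$, and $O(T^{1-2/D})$ if $D\ge3$. If $\Theta$ is open and $D\ge3$, it is of exact order $T^{1-2/D}$.*

**Proof:** The lower bound is Theorem 3.2(b). For the upper bound we adapt Piyavskii's method [16]. As in [5], only one-sided smoothness around the optimum is needed.

Here $\delta_t\in K$. Thus $Fy_t=Fd(p_t)$, and the revenue $r_t=p_t'y_t$ is at least $\rho(p_t)$. The first $n+1$ periods reveal $g$ and $G$, hence the map (8) and the best feasible additive price vector.

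Form the following finite family of compact subsets of $P$. It contains, for each cell of dimension at most $D$, the prices of that cell that lie in $P$. It also contains the best feasible additive price vector as a singleton, if this vector lies in $P$.

Let $b=\sup_\Theta\|B\|$. One member $Y^*$ of the family contains $p^*$ and satisfies $\rho(p)\ge V-b\|p-p^*\|^2$ for all $p\in Y^*$. This follows from Lemma 2.6 if $D(\theta)\ge1$, and otherwise $Y^*$ is the singleton.

For each member $Y$ and each $p\in Y$, define
$$U_Y(p)=\min\Big\{\overline R,\ \min_s\big(r_s+b\|p-p_s\|^2\big)\Big\},$$
where $s$ ranges over the earlier periods assigned to $Y$. In each period, choose $(Y,p)$ to maximize $U_Y(p)$, post $p$, and assign the period to $Y$.

At all times $U_{Y^*}(p^*)\ge V$. Two periods $s<t$ assigned to the same set therefore satisfy
$$b\|p_t-p_s\|^2\ge V-r_s.$$
Among the periods assigned to one set, those with $V-r_t>z$ thus have prices more than $\sqrt{z/b}$ apart. For $0<z\le\overline R$, there are at most $Cz^{-D/2}$ of them.

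All these prices satisfy $Fd(p)\le c$, so $T-\tau=O(1)$. The regret is therefore at most
$$C+\int_0^{\overline R}\min\{T,\ Cz^{-D/2}\}\,dz,$$
which gives the three bounds. $\square$

### 5.2 The Case of Identifiable Price Sensitivities

The models of Lemma 3.1 have different price sensitivities but the same consumption function. When this cannot happen, the dependence on $D$ can disappear. Openness is therefore needed in Theorem 4.4(b).

**Theorem 5.2 (Known or diagonal sensitivities)** *Let $\Theta$ satisfy Assumption 2.1. Suppose that $B$ is known, or that $B$ is diagonal throughout $\Theta$ and $F$ has no zero column. For each fixed $\Delta$, $\mathcal R_T(\Theta)=O(\sqrt T\log T)$, with a constant that also depends on $\Delta$.*

**Proof:** We use a standard primal-dual argument; see for instance [2]. Run Step 1 with $\eta=T^{-1/4}$ and $W=\lceil\sqrt T\log T\rceil$. In the diagonal case, column $j$ of $G$ is $B_{jj}$ times column $j$ of $F$. In both cases, we thus obtain $\hat B$ with $\|\hat B-B\|=O(\eta)$ on $\mathcal E$.

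Let $\Lambda=[0,\overline R/\min_ic_i]^m$, and let $\Pi$ denote Euclidean projection. From any starting point in $P\times\Lambda$, update
$$p_{t+1}=\Pi_P\Big(p_t+\frac{y_t-\hat B'(p_t-F'\pi_t)}{\sqrt T}\Big),\qquad \pi_{t+1}=\Pi_\Lambda\Big(\pi_t+\frac{Fy_t-c}{\sqrt T}\Big).$$
Define
$$\mathcal L_t(p,\pi)=(p-F'\pi)'\big(y_t-B(p-p_t)\big)+\pi'c.$$
The sums below run from the end of Step 1 to $\tau-1$.

On a bounded convex set, projected gradient steps of size $T^{-1/2}$ have regret $O(\sqrt T)$ against any sequence of at most $T$ linear functions with bounded gradients [18]. The price update uses $\nabla_p\mathcal L_t(p_t,\pi_t)$ with an error $O(\eta)$. By strong concavity, this error costs at most $C\eta\|p_t-p^*\|-\mu\|p_t-p^*\|^2\le C\eta^2$ per period. Hence, for all $\pi\in\Lambda$,
$$\sum\mathcal L_t(p_t,\pi)\ge\sum\mathcal L_t(p_t,\pi_t)-C\sqrt T\ge\sum\mathcal L_t(p^*,\pi_t)-C\sqrt T.\tag{17}$$

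Since $Fd(p^*)\le c$,
$$\mathcal L_t(p^*,\pi_t)\ge(p^*)'\big(d(p^*)+\delta_t\big)-\pi_t'F\delta_t+(p^*-F'\pi_t)'\xi_t.$$
By Lemma 2.3(a), the first terms sum to at least $\tau V-O(W)$. The sequence $\pi_t$ has total variation $O(\sqrt T)$, so summation by parts and (1) bound the sum of the second terms by $O(\sqrt T)$. By the Azuma-Hoeffding inequality, all partial sums of the last terms are $O(\sqrt{T\log T})$ with probability at least $1-1/T$. On this event and $\mathcal E$, (17) gives
$$\sum p_t'y_t\ge\tau V+\pi'\sum(Fy_t-c)-O(W),\qquad\forall\pi\in\Lambda.$$

If $\tau=T$, take $\pi=0$. Otherwise, some resource $i$ has $\sum(Fy_t-c)_i\ge c_i(T-\tau)-O(W)$. In that case take $\pi_i=V/c_i$ and the other coordinates zero. In both cases the revenue is at least $TV-O(W)$. $\square$

### 5.3 The Case of a Budget at the Last Date Only

**Theorem 5.3 (Terminal budget)** *Let $n=m=1$ and $F=c=1$, and let $\Theta$ be nonempty, open and satisfy Assumption 2.1. If the budget in (1) is imposed only at $t=T-1$, the minimax regret is not $o(T)$, even with $\Delta=0$ and no noise.*

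**Proof:** Here $h=0$, $\lambda=0$ and $\tau=T$. Fix $\theta\in\Theta$. Let $\theta_1$ have demand $d(p)+\alpha(p-p^*)$, where $\alpha>0$ is small enough that $\theta_1\in\Theta$ and $\alpha\operatorname{diam}P\le\widehat\delta$. The revenue of $\theta_1$ has value $V(\theta)$ and derivative $\alpha p^*>0$ at $p^*$. Hence $V(\theta_1)>V(\theta)$.

Take $T$ even. Under $\theta_1$, let nature play $\delta_t=-\alpha(p_t-p^*)$ during the first half of the horizon. Let it cancel the accumulated deviation in equal installments during the second half. This respects the box and the terminal budget. The first half is identical to what happens under $\theta$ with no deviations.

Suppose that the policies have regret $o(T)$ under $\theta$. By (6), $\mathbb E\sum_{t<T/2}(p_t-p^*)^2=o(T)$. The accumulated deviation then has expected absolute value $o(T)$. The expected revenue under $\theta_1$ is thus at most $\frac T2\big(V(\theta)+V(\theta_1)\big)+o(T)$, and the regret under $\theta_1$ is linear. $\square$

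## 6 Conclusions

In the stationary linear model with a budget at every date, a seller can approach the robust optimal revenue without ever identifying the nominal demand. On every open class with $D\ge1$, the cost of doing so is $T^{(D+2)/(D+4)}$ up to a logarithmic factor, for budgets up to $T^{1/(D+4)}$. The reference prices, introduced in [17] to describe the robust solution, determine this exponent together with the marginal values of the resources.

Several questions remain open. We have not proved matching lower bounds for $D=0$, or for $D=2$ without noise. Our upper bounds apply to classes of symmetric matrices $B$, but such classes are not open when $n\ge2$, and their exponent may be smaller. The policy must also be given an upper bound on $D$. Finally, we have not treated multiplicative uncertainty, for which the penalty itself depends on the unknown demand.
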